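# A Short Convergence Proof for Monte-Carlo Exploring Starts in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Perkins' theorem that Monte-Carlo Exploring Starts for POMDPs, run with a constant comparison threshold, converges with probability one to an approximately locally optimal policy. The idea is to count an error in an action value only when it encourages a change of policy. Such errors can be corrected, largest first, without provoking a bad change, and one supermartingale then keeps them small. The proof covers all the learning rates and exploration rules allowed in the original statement. It also shows that the number of policy changes has a geometric tail.

## Introduction

Reinforcement learning algorithms based on action values may oscillate forever when the agent cannot observe the state of its environment (Gordon 1996). Perkins (2002) addressed this problem with Monte-Carlo Exploring Starts for POMDPs (MCESP), a local search over the reactive policies of a partially-observable Markov decision process (POMDP). His first theorem relates action values to policy values, and his second carries over a finite-sample guarantee of Greiner (1996). Our subject is his third theorem, on probability one convergence of the constant-threshold version, MCESP-CE.

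The difficulty is that MCESP-CE does not become more careful over time. Every policy change restarts the learning rates, so the noise returns at full strength. The action value estimates are not restarted, and may be badly wrong for the new policy. Even an exact sample can therefore cause a move to a worse policy.

Perkins omitted his proof as too detailed for the space available, and deferred it to a technical report. We have not located that proof or any other, so we cannot make a line-by-line comparison. An earlier report (Perkins 2001), which we know only from its abstract, characterizes the policies that are stable under a learning rule of this kind. Later extensions of MCESP build on the finite-sample guarantee (Ceren, Doshi, & He 2018).

The closest argument we know is that of Oliviers and Vinnicombe (2026), for optimistic policy iteration in fully observable problems. They show that, with probability bounded away from zero, the next policy is better or the current one is optimal and is kept forever. They obtain this bound by analyzing mean-field dynamics and extending the lock-in method of stochastic approximation (see Borkar 2002). Improving paths of positive probability also appear in the study of learning in games (Arslan & Yüksel 2017). We use the same overall plan, together with a standard supermartingale construction (Robbins & Siegmund 1971).

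Our contribution is a direct way to get the probability bound for MCESP-CE, using signed errors and a largest-first order of exploration. It needs no limiting dynamics and no separate treatment of optimal and suboptimal policies. We quote just two textbook facts about a nonnegative supermartingale $M_t$: it converges to a finite limit with probability one, and $P(\sup_t M_t\ge\lambda)\le E\{M_0\}/\lambda$ for $\lambda>0$ (Durrett 2019).

## Problem Formulation

The setting is that of Perkins (2002). The POMDP has an arbitrary state space and a fixed start-state distribution. There are finitely many observations $o$, each with a finite action set $A(o)$. A policy $\pi$ selects an action $\pi(o)\in A(o)$ for each $o$. We write $d$ for the number of observation-action pairs and $m$ for the number of policies.

Under every policy, an episode ends with probability one. Its trajectory $\tau$ has return $R(\tau)=\sum_t\gamma^tr_t$, where $\gamma\in[0,1]$, and the value $V^\pi=E^\pi\{R(\tau)\}$ is assumed to exist as a real number. Let $\pi\leftarrow(o,a)$ be the policy obtained from $\pi$ by assigning action $a$ to $o$. A policy $\pi$ is *$\epsilon$-locally optimal* if $V^{\pi\leftarrow(o,a)}\le V^\pi+\epsilon$ for all pairs $(o,a)$.

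## Action Values

If $o$ first occurs in $\tau$ at time $j$, let $R_{post-o}(\tau)=\sum_{t\ge j}\gamma^tr_t$. If $o$ does not occur, let $R_{post-o}(\tau)=0$. Perkins' action value is

$$Q^\pi_{o,a}=E^{\pi\leftarrow(o,a)}\{R_{post-o}(\tau)\}.$$

The policies $\pi$ and $\pi\leftarrow(o,a)$ act identically until $o$ occurs, so $R-R_{post-o}$ has the same distribution under both. Taking expectations gives the identity behind Perkins' first theorem:

$$Q^\pi_{o,a}-Q^\pi_{o,\pi(o)}=V^{\pi\leftarrow(o,a)}-V^\pi. \tag{1}$$

## The MCESP-CE Algorithm

The algorithm starts with a table of estimates $Q$ and a policy $\pi$ that is greedy with respect to $Q$. It keeps a count $n$ of policy changes and a count $c_z$ for each pair $z$, all initially zero. Given a threshold $\epsilon>0$ and learning rates $\alpha(n,i)$, it repeats the following *trial* forever.

1. Select a pair $z=(o,a)$ to explore, and generate a fresh trajectory $\tau$ under $\pi\leftarrow(o,a)$.
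2. With $\alpha=\alpha(n,c_z)$, replace $Q_z$ by $(1-\alpha)Q_z+\alpha R_{post-o}(\tau)$. Increment $c_z$.
3. If $\max_{a'}Q_{o,a'}>Q_{o,\pi(o)}+\epsilon$, set $\pi(o)$ to a maximizing action, increment $n$, and reset the counts of all pairs to zero.

At the start of every trial,

$$Q_{o,a}-Q_{o,\pi(o)}\le\epsilon\quad\text{for all }(o,a). \tag{2}$$

Indeed, this holds initially, a trial alters the estimates of only one observation, and step 3 restores the inequality there.

**Theorem 1 (Perkins 2002, Theorem 3)** *Suppose that:*

- *the initial estimates and all samples $R_{post-o}(\tau)$ lie in an interval $[x,y]$;*
- *$l_i\le\alpha(n,i)\le u_i$ for all $n$ and $i$, where $\{l_i\}$ and $\{u_i\}$ are sequences in $[0,1]$, each with infinite sum and finite sum of squares;*
- *on each trial, whatever the history, every pair is selected with probability at least $p_{min}>0$.*

*Then, with probability one, MCESP-CE changes policy only finitely often, and its final policy is $\epsilon$-locally optimal.*

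A *stage* consists of the trials made with one value of $n$. A *mistake* is a policy change that does not strictly increase the policy's value. We will show that every stage has probability at least some fixed $\delta>0$ of being free of mistakes. The theorem then follows because strict improvement cannot go on forever.

### Signed Errors

For the three lemmas below, we fix a stage with policy $\pi$ and condition on the history up to its start. Define the *error* of a pair by

$$e_{o,a}=s_{o,a}\,(Q_{o,a}-Q^\pi_{o,a}),\qquad s_{o,a}=\begin{cases}-1&\text{if }a=\pi(o),\\ +1&\text{otherwise.}\end{cases}$$

In words, an error is positive when the current action is underrated or an alternative is overrated. Write $e^+=\max(e,0)$. If the stage ends, we freeze the errors and counts at their values just after step 2 of its last trial.

**Lemma 1** *(a) A trial that does not increase the error of the explored pair does not change the policy. (b) If the stage ends in a mistake, its final errors satisfy $\sum_z(e_z^+)^2>\epsilon^2/2$.*

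**Proof:** By (1), for $a\ne\pi(o)$,

$$Q_{o,a}-Q_{o,\pi(o)}=V^{\pi\leftarrow(o,a)}-V^\pi+e_{o,a}+e_{o,\pi(o)}. \tag{3}$$

If no error increases, then neither does the left side, which stays at most $\epsilon$ by (2). This proves (a). At a mistaken change to $\pi\leftarrow(o,a)$, the left side exceeds $\epsilon$ and $V^{\pi\leftarrow(o,a)}\le V^\pi$. Hence $e_{o,a}^++e_{o,\pi(o)}^+>\epsilon$, which gives (b). □

Let $D=y-x$. Estimates and true action values all lie in $[x,y]$, so $|e_z|\le D$. Exploring $z=(o,a)$ replaces $e_z$ by

$$e_z'=(1-\alpha)e_z+\alpha\xi,\qquad \xi=s_z\,(R_{post-o}(\tau)-Q^\pi_z). \tag{4}$$

Given the history and the choice of $z$, the noise $\xi$ has mean zero, satisfies $|\xi|\le D$, and has a distribution that depends only on $(\pi,z)$. A variable with mean zero is nonpositive with positive probability. As there are finitely many $(\pi,z)$, there is a single $\rho>0$ such that $P(\xi\le0)\ge\rho$ for all of them.

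**Lemma 2** *For each pair $z$,*

$$M_z=(e_z^+)^2+D^2\sum_{i\ge c_z}u_i^2$$

*is a nonnegative supermartingale, indexed by the trials of the stage. With probability one, either the stage ends or $\pi$ is $\epsilon$-locally optimal.*

**Proof:** Only trials that explore $z$ affect $M_z$. For such a trial, (4) gives $(e_z')^+\le|(1-\alpha)e_z^++\alpha\xi|$. The conditional expectation of $((e_z')^+)^2$ is therefore at most

$$(1-\alpha)^2(e_z^+)^2+\alpha^2D^2\ \le\ (1-l_{c_z})(e_z^+)^2+u_{c_z}^2D^2.$$

Incrementing $c_z$ removes the term $u_{c_z}^2D^2$ from $M_z$. So the trial lowers $M_z$ by at least $l_{c_z}(e_z^+)^2$ in conditional expectation, which proves the first claim.

It follows that $M_z$ converges. Also, the sum of $l_{c_z}(e_z^+)^2$ over the trials that explore $z$ has expectation at most the initial value of $M_z$, and so is finite. If the stage never ends, then $c_z\to\infty$ because $p_{min}>0$. Each of these statements holds with probability one. Thus in an endless stage $(e_z^+)^2$ converges, and its limit is zero because $\sum_il_i=\infty$. The same argument applies to $-e_z$ and $-\xi$, so $e_z\to0$ for every $z$. Now (2) and (3) give $V^{\pi\leftarrow(o,a)}-V^\pi\le\epsilon$. □

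### Correcting the Largest Error First

At the start of a stage, $M=\sum_zM_z$ may be large. A bounded run of good luck makes it small, and the order of exploration can be arranged so that no mistake occurs along the way.

**Lemma 3** *There is a $\delta>0$, independent of the stage and the preceding history, such that the stage is free of mistakes with probability at least $\delta$.*

**Proof:** Since $\sum_il_i=\infty$ and $\sum_iu_i^2<\infty$, we can choose $K\ge1$ so that $\eta=D\prod_{i<K}(1-l_i)$ satisfies

$$d\Big(\eta^2+D^2\sum_{i\ge K}u_i^2\Big)\le\frac{\epsilon^2}{4}. \tag{5}$$

Before each of the first $dK$ trials, some pair has count below $K$. Call the trial *lucky* if it explores the pair with the largest error among those with count below $K$, and draws $\xi\le0$. Ties are broken in a fixed order, and trials that do not occur because the stage has ended also count as lucky. Each trial is lucky with conditional probability at least $p_{min}\rho$. So all $dK$ are lucky with probability at least $(p_{min}\rho)^{dK}$. Suppose that this happens.

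By (4), a lucky trial gives $e_z'\le(1-\alpha)e_z$, and hence $(e_z')^+\le(1-l_{c_z})e_z^+$. Any pair whose count has reached $K$ therefore has error at most $\eta$. No lucky trial makes a mistake:

- If the explored pair has $e_z\ge0$, then $e_z'\le e_z$, and Lemma 1(a) applies.
- If it has $e_z<0$, then every pair with count below $K$ has negative error. After the update all errors are at most $\eta$, so $\sum_z(e_z^+)^2\le d\eta^2\le\epsilon^2/4$, and Lemma 1(b) rules out a mistake.

After these trials, either the stage has ended without a mistake, or it continues with every count equal to $K$. In the second case $M\le\epsilon^2/4$, by (5). A later mistake requires $M>\epsilon^2/2$, by Lemma 1(b). By Lemma 2 and the maximal inequality, this has conditional probability at most $1/2$. So we may take $\delta=\frac12(p_{min}\rho)^{dK}$. □

### Probability One Convergence

**Proof of Theorem 1:** Let $N\le\infty$ be the total number of policy changes, so that stage $n$ begins exactly when $N\ge n$. Regard a stage that never begins as free of mistakes. Given $N\ge km$, applying Lemma 3 repeatedly shows that stages $km,\ldots,km+m-1$ are all free of mistakes with probability at least $\delta^m$. In that case they cannot all end, since $m$ consecutive strict improvements would require $m+1$ distinct policies. Hence $N<(k+1)m$. By induction,

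$$P(N\ge km)\le(1-\delta^m)^k\qquad(k=0,1,2,\ldots). \tag{6}$$

So with probability one some stage never ends. By Lemma 2, applied to each of the countably many stages, its policy is $\epsilon$-locally optimal with probability one. □

### The Role of the Threshold

Perkins' statement leaves the positivity of $\epsilon$ implicit, and it cannot be dropped. Consider one observation with two actions, each of which ends the episode with a reward uniform on $[0,1]$. For $\epsilon<0$, neither policy is $\epsilon$-locally optimal.

For $\epsilon=0$, take uniform exploration and $\alpha(n,i)=1/(i+1)$. Once both actions have been explored in a stage, their estimates are the sample means from that stage. Imagine the sampling continued forever. By symmetry, the alternative action has the larger mean infinitely often with probability at least $1/2$. This event is invariant under finite permutations of the i.i.d. trials, so it has probability zero or one by the Hewitt–Savage law (Durrett 2019). Thus every stage ends with probability one, and the policy does not converge.

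Ties are the only obstacle at $\epsilon=0$. If any two policies that differ at exactly one observation have values at least $\Delta>0$ apart, then (3) gives Lemma 1(b) with $\Delta$ in place of $\epsilon$. With the same substitution in the proof of Lemma 3, Theorem 1 holds for $\epsilon=0$ as well.

## Conclusion

The convergence of MCESP-CE rests on a monotonicity property: lowering a signed error never triggers a policy change. This lets the algorithm recover from any inherited table of estimates, with probability bounded away from zero and without a mistake. The argument also gives the tail bound (6), so the number of policy changes has finite moments of all orders. The constant $\delta$ comes from one particular run of lucky trials and is typically tiny, so (6) should not be read as an estimate of practical learning speed.
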